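# Sharp limits on coupling and running time for a consensus-based algorithm for multiplayer games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean-field limit of the consensus-based algorithm of Chenchene, Huang and Qiu for $M$-player games with strategies in $\mathbb R^d$, with anisotropic noise and $2\lambda>\sigma^2$. They proved that it reaches any neighborhood of the Nash equilibrium if the weight parameter $\alpha$ is large and the best responses have a small Lipschitz constant $\bar c_1$. Under their assumptions on the costs, we determine two limits of this result.

First, the swarm can abandon the equilibrium. For $M\ge4$, $d\ge2$ and arbitrarily small $\bar c_1$, we construct a game with Hölder continuous costs and a Gaussian initial law such that, for every large $\alpha$, the swarm stays near the equilibrium for a time of order $\alpha$ and then escapes to infinity. The order $\alpha$ is optimal.

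Second, the largest admissible $\bar c_1$ is exactly $\sqrt{2/(M-2)}$ for $d=1$ and $1/\sqrt{M-1}$ for $d\ge2$. Up to this value, any accuracy is reached for large $\alpha$ from square-integrable initial data of full support. Above it, there is an analytic game in which, for large $\alpha$, a Gaussian swarm with independent coordinates and generic mean never concentrates.

**Keywords:** Multiplayer games, Nash equilibrium, consensus-based optimization, long-time behavior, Laplace's principle.

## 1 Introduction

Derivative-free methods are attractive for non-convex games, where following gradients may lead only to local equilibria. We consider $M\ge2$ players. Player $m$ chooses $x_m\in\mathbb R^d$ and pays $\mathcal E_m(x_m;x_{-m})$, where $x_{-m}$ collects the choices of the others.

**Definition 1.1.** A point $x^*\in\mathbb R^{Md}$ is a Nash equilibrium (NE) if $x_m^*$ minimizes $\mathcal E_m(\,\cdot\,;x^*_{-m})$ for every $m$.

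Chenchene, Huang and Qiu [4] proposed to compute such points by consensus-based optimization (CBO), a particle method introduced in [3, 14]. In the mean-field limit, with anisotropic noise, their algorithm is

$$dX^m_t=-\lambda(X^m_t-u^m_t)\,dt+\sigma\operatorname{diag}(X^m_t-u^m_t)\,dB^m_t,\qquad u_t^m=\frac{\mathbb E\big[X^m_t\,e^{-\alpha\mathcal E_m(X^m_t;\mu_t^{-m})}\big]}{\mathbb E\big[e^{-\alpha\mathcal E_m(X^m_t;\mu_t^{-m})}\big]}.\tag{1.1}$$

Here $\mu_t=\mathbb EX_t$, the $B^m$ are independent Brownian motions, and $u_t^m$ is the consensus point of player $m$. Throughout, $\lambda,\sigma>0$ and $\kappa:=2\lambda-\sigma^2>0$. The error is

$$V(t)=\mathbb E|X_t-x^*|^2.$$

Suppose that each best response is $\bar c_1$-Lipschitz, with

$$\bar c_1\le\frac14\min\left\{\frac{\kappa}{8\sqrt M(\lambda+\sigma^2)},\sqrt{\frac{\kappa}{4M\sigma^2}}\right\}.\tag{1.2}$$

Under the assumptions recalled in Section 2, [4, Theorem 2.3] shows that, for large $\alpha$, $V$ decays exponentially until it first reaches a prescribed accuracy. The introduction of [4] summarizes this as convergence when $\alpha,t\to\infty$, but the theorem does not describe what happens after that first time. On numerical grounds, [4, Section 3.1.2] also suggests that (1.2) may be unnecessary.

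Huang and Warnett [10] have since proved well-posedness and a finite-time mean-field estimate for locally Lipschitz costs. For the two-player zero-sum algorithm of [9], Bayraktar, Ding, Ekren and Zhou [1] obtain estimates uniform in time, with a spatial cutoff and with $\lambda/\sigma^2$ exponentially large in $\alpha$. Long-time results for modified CBO dynamics in minimization appear in [2, 8]. These works do not decide either question for (1.1).

Our objective is to answer both. Set

$$c_*(M,d)=\begin{cases}\sqrt{2/(M-2)},&d=1,\\ 1/\sqrt{M-1},&d\ge2,\end{cases}\tag{1.3}$$

with $c_*(2,1)=\infty$. For comparison, the bound in (1.2) never exceeds $1/(16\sqrt M)$. Within the assumptions of [4] on the costs, we prove the following.

- If $\bar c_1\le c_*$ and the initial law has full support and finite second moment, then for each $\varepsilon>0$ and large $\alpha$ we have $V\le\varepsilon$ on an interval $[T_\varepsilon,c_\varepsilon\alpha]$ (Theorem 2.5).
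- If $\bar c_1>c_*$, a single analytic game defeats all admissible $\lambda,\sigma$. For Gaussian data with independent coordinates and almost every mean, $V$ is bounded below uniformly in time and in large $\alpha$ (Theorem 4.1).
- If $M\ge4$ and $d\ge2$, then for every $\bar c_1>0$ there are a Hölder continuous game and a Gaussian initial law with $V(t)\ge e^{c(t-K\alpha)}$ for all large $\alpha$ and $t\ge K\alpha$ (Theorem 4.3).

The last statement is our main result. It shows that under all the hypotheses of [4], including (1.2), one can have

$$\lim_{t\to\infty}\limsup_{\alpha\to\infty}V(t)=0,\qquad\text{while}\qquad\lim_{t\to\infty}V(t)=\infty\quad\text{for every large }\alpha.$$

The reason is that the noise in a coordinate dies out when its consensus point stops moving. In our example some coordinates freeze at their equilibrium values, while others keep oscillating with amplitude of order $1/\alpha$. After a time of order $\alpha$, the frozen coordinates can no longer follow the best response. The remaining coordinates then play a restricted game, which is unstable.

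Several ingredients have predecessors. The finite-time Laplace argument comes from Fornasier, Klock and Riedl [6] and from [4]. The contraction constant $1/\sqrt{M-1}$ is familiar for best-response iterations [16]. Proving convergence by contraction of areas goes back to Smith [15] and Li and Muldowney [12]. Two scalar players are treated in [5, 7]. Ghosh [7] also uses area contraction to find sharp conditions for best-response dynamics under entrywise influence bounds and in aggregative games, and he constructs cycles by Hopf bifurcation. Mourrat and Pillaud-Vivien [13] construct permanent oscillations for a strongly coupled mean-field Langevin flow.

The additional difficulty in (1.1) is that the swarm sees a minimizer only while it keeps mass near it, and the mass bounds of [4, 6] decay exponentially in time. We show that rotation of the means restores this mass at every turn.

Section 2 proves convergence up to the threshold (1.3). Section 3 establishes the mass bound for rotating swarms. Section 4 contains the two counterexamples. Three technical lemmas and the existence of solutions are proved in the Appendix.

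## 2 Global convergence

**Assumptions.** As in [4], the costs are continuous and satisfy the following, with constants independent of $m$ and $y$.

- **(A1)** The costs are bounded and there is a unique NE $x^*$.
- **(A2)** Each $\mathcal E_m(\,\cdot\,;y)$ has a unique minimizer $b_m(y)$. Moreover $|b_m|\le\bar c_2$ and $|b_m(y)-b_m(y')|\le\bar c_1|y-y'|$.
- **(A3)** Let $\mathcal G=\mathcal E_m(x;y)-\mathcal E_m(b_m(y);y)$. There are $C_0,\nu,R_0,\mathcal E_\infty>0$ such that $|x-b_m(y)|\le C_0\mathcal G^\nu$ if $|x-b_m(y)|_\infty\le R_0$, and $\mathcal G>\mathcal E_\infty$ otherwise.
- **(A4)** For every $q>0$ there is $r>0$ such that $\mathcal G\le q$ whenever $|x-b_m(y)|_\infty\le r$.

We write $b(x)=(b_m(x_{-m}))_m$ and $f(x)=b(x)-x$. The equilibria are the zeros of $f$. Our examples satisfy, for some $C,\theta>0$,

$$C^{-1}(|x-b_m(y)|\wedge1)^2\le\mathcal E_m(x;y)\le C(|x-b_m(y)|\wedge1)^\theta,\tag{2.1}$$

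which implies boundedness, (A3) and (A4).

**Remark.** A solution of (1.1) means one with locally bounded second moments. For bounded continuous costs and $X_0\in L^2$, solutions exist and $u_t$ is continuous (see the Appendix). All our statements hold for every solution, so uniqueness is not needed.

Each coordinate of (1.1) solves a scalar equation

$$dY_t=-\lambda(Y_t-u_t)\,dt+\sigma(Y_t-u_t)\,dB_t\tag{2.2}$$

with deterministic continuous $u$. Its mean $\bar Y$ and variance $v$ satisfy

$$\dot{\bar Y}=\lambda(u-\bar Y),\qquad\dot v=-\kappa v+\sigma^2(u-\bar Y)^2.\tag{2.3}$$

In particular, a bound on $u$ gives a bound on the second moment that is uniform in time.

### 2.1 Quantitative Laplace principle

The following is a version of [6, Proposition 23] and [4, Proposition 2.2]. A short proof is in the Appendix.

**Lemma 2.1.** *Let the coordinates of $Y\in\mathbb R^k$ solve (2.2) with independent Brownian motions. If $|u|\le U$ on $[s,t]$, $|z|\le U$ and $0<r\le1$, then*

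$$\mathbb P(|Y_t-z|_\infty\le r)\ge ce^{-\vartheta(t-s)}\,\mathbb P(|Y_s-z|_\infty\le r/2),$$

*where $c,\vartheta>0$ depend only on $\lambda,\sigma,k,U,r$.*

**Proposition 2.2.** *Assume (A1)–(A4), and let $X_0\in L^2$ have full support. For every $\delta\in(0,1]$ there is $c>0$ such that, for all large $\alpha$,*

$$|u_t-b(\mu_t)|<\delta\qquad\text{for }0\le t\le c\alpha.$$

*This also holds for a single player.*

*Proof.* Put $\delta'=\delta/(2M)$. By (A3) there is $q>0$ such that $\mathcal G\ge2q$ when $|x-b_m|\ge\delta'$. Take the corresponding $r\le1$ from (A4). Splitting the weighted mean at distance $\delta'$ from $b_m=b_m(\mu_t^{-m})$ gives

$$|u_t^m-b_m|\le\delta'+e^{-\alpha q}\,\frac{\mathbb E|X_t^m-b_m|}{\mathbb P(|X_t^m-b_m|_\infty\le r)}.\tag{2.4}$$

Suppose the claimed bound holds on $[0,t)$. The numerator in (2.4) is then bounded, by (2.3). The denominator is at least $pe^{-\vartheta t}$ for some $p>0$, by Lemma 2.1, full support and compactness of $\{|z|\le\bar c_2\}$. For $t\le q\alpha/(2\vartheta)$ and large $\alpha$, the right side of (2.4) is therefore less than $2\delta'$. Continuity completes the proof. ∎

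### 2.2 The best-response flow

By Proposition 2.2, the mean approximately solves $\dot x=\lambda f(x)$. For $d=1$ this flow need not contract distances, but it does not expand areas.

**Lemma 2.3.** *Assume (A2) with $\bar c_1\le c_*$. There is $\gamma>0$ such that, at almost every point and for all orthonormal $p_1,p_2$,*

$$\sum_{i=1}^2p_i\cdot Df\,p_i\le-\gamma\sum_{i=1}^2|Df\,p_i|^2.\tag{2.5}$$

*Proof.* The map $b$ is $\bar c_1\sqrt{M-1}$-Lipschitz. For $d\ge2$ we thus have $|p_i+Df\,p_i|\le1$, which gives (2.5) with $\gamma=1/2$. For $(M,d)=(2,1)$, the left side of (2.5) equals $-2$ and $Df$ is bounded.

Let $d=1$, $M\ge3$ and $k=M/(M-2)$. The matrix $A=Db$ has zero diagonal and $\|A\|_F^2\le M\bar c_1^2\le2k$. Let $\Pi$ be the orthogonal projection onto the span of $p_1,p_2$, and set $A_\Pi=k(\Pi-\frac2MI)$. Then $A_\Pi p_i=p_i$ and $\|A_\Pi\|_F^2=2k$. Hence

$$\sum_i|Df\,p_i|^2\le\|A-A_\Pi\|_F^2\le4k-2k\operatorname{tr}(\Pi A)=-2k\sum_ip_i\cdot Df\,p_i.\qquad∎$$

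The classical criteria [12, 15] assume a $C^1$ field and strict contraction of areas. The next argument needs neither, and so includes the endpoint $\bar c_1=c_*$.

**Proposition 2.4.** *Assume (A1) and (A2) with $\bar c_1\le c_*$. For every $R>\sup|b|$ there is $C$ such that all solutions of $\dot x=f(x)$ with $|x(0)|\le R$ satisfy*

$$\int_0^T|f(x(t))|^3\,dt\le C|x(T)-x(0)|\qquad\text{for all }T\ge0.\tag{2.6}$$

*These solutions converge to $x^*$, uniformly in $x(0)$.*

*Proof.* Mollifying $b$ preserves its bound and the convex condition (2.5). It therefore suffices to prove (2.6) for smooth $f$, with $C$ depending only on $R$ and $\gamma$.

Put $\beta=\gamma/(16R^2)$. Introduce the vector field and the $C^1$ one-form

$$G(x)=f(x)-\beta|f(x)|^2x,\qquad\Theta=|f|\,f\cdot dx.$$

The ball $|x|\le R$ is forward invariant for both $f$ and $G$. For orthonormal $p_1,p_2$, let $N^2=\sum_i|Df\,p_i|^2$. In the ball,

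$$\sum_ip_i\cdot DG\,p_i\le-\gamma N^2-2\beta|f|^2+2\beta R|f|N\le-\frac\gamma2N^2-\beta|f|^2\le-\sqrt{2\beta\gamma}\,|f|N.$$

With $\Lambda=8R/\gamma$, it follows that

$$|d\Theta(p_1,p_2)|\le2\sqrt2\,|f|N\le-\Lambda\sum_ip_i\cdot DG\,p_i.$$

Let $\phi_t$ be the flow of $G$. Transport arbitrary vectors $p,q$ by $p_t=D\phi_t\,p$ and $q_t=D\phi_t\,q$. The logarithmic derivative of $|p_t\wedge q_t|$ is the trace of $DG$ on their span. Consequently,

$$\int_0^\infty|d\Theta(p_t,q_t)|\,dt\le\Lambda|p\wedge q|.\tag{2.7}$$

For a piecewise smooth closed curve $\Gamma$ in the ball, set $I(t)=\oint_{\phi_t\Gamma}\Theta$. Stokes' theorem and (2.7), applied on the cone spanning $\Gamma$, show that $I\in L^1(0,\infty)$. Also $I'(t)=\oint_{\phi_t\Gamma}d\Theta(G,\cdot)$ and $G\circ\phi_t=D\phi_t\,G$. A second application of (2.7) yields

$$\Big|\oint_\Gamma\Theta\Big|\le\int_0^\infty|I'(t)|\,dt\le\Lambda\oint_\Gamma|G\wedge dx|.$$

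Take for $\Gamma$ the orbit $x([0,T])$, closed by a segment. Along the orbit, $\Theta(f)=|f|^3$ and $\Lambda|G\wedge f|\le\Lambda\beta R|f|^3=\frac12|f|^3$. The segment contributes at most $C|x(T)-x(0)|$ to either side. This proves (2.6).

The function $f(x(t))$ is Lipschitz in $t$ and belongs to $L^3$, so it tends to zero. Thus $x(t)\to x^*$ and $\int_0^\infty|f(x(t))|^3dt\le C|x(0)-x^*|$. A visit to distance $\varepsilon$ from $x^*$ contributes at least some $c(\varepsilon)>0$ to this integral, so $x^*$ is Lyapunov stable. Stability and compactness make the convergence uniform. ∎

### 2.3 Global convergence in mean-field law

**Theorem 2.5.** *Assume (A1)–(A4) with $\bar c_1\le c_*(M,d)$, and let $X_0\in L^2$ have full support. For every $\varepsilon>0$ there are $T_\varepsilon,c_\varepsilon>0$ such that, for all large $\alpha$,*

$$V(t)\le\varepsilon\qquad\text{for }T_\varepsilon\le t\le c_\varepsilon\alpha.$$

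*Proof.* By Proposition 2.2, $|\dot\mu-\lambda f(\mu)|\le\lambda\delta$ on an interval $[0,c\alpha]$. There the mean stays in the ball of radius $R=|\mu_0|+\sup|b|+1$.

Given $\varepsilon'>0$, Proposition 2.4 provides a time $T$ at which every solution of $\dot x=\lambda f(x)$ from this ball is within $\varepsilon'$ of $x^*$. For small $\delta\le\varepsilon'$, Gronwall's inequality on $[t-T,t]$ gives $|\mu_t-x^*|\le2\varepsilon'$ for $T\le t\le c\alpha$. Then $|u_t-\mu_t|\le C\varepsilon'$, and (2.3) gives

$$V(t)\le C\varepsilon'^2+Ce^{-\kappa(t-T)},$$

with $C$ independent of $\varepsilon'$. ∎

**Remark.** If $\ell=\bar c_1\sqrt{M-1}<1$, then $|\mu_t-x^*|\le e^{-\lambda(1-\ell)t}|\mu_0-x^*|+\delta/(1-\ell)$. Hence $V(t)\le C(1+t)e^{-\min\{\kappa,2\lambda(1-\ell)\}t}+\varepsilon$ on $[0,c_\varepsilon\alpha]$. We claim no rate for $\ell\ge1$.

## 3 Rotating swarms

From now on, $X_0$ has independent nondegenerate Gaussian coordinates. Since $u$ is deterministic, the coordinates of $X_t$ remain independent. We call a function unimodal if its superlevel sets are intervals. The next lemma is proved in the Appendix.

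**Lemma 3.1.** *If $Y_0$ is a nondegenerate Gaussian variable, the solution of (2.2) has a continuous unimodal density $\rho_t$, and $\|\rho_t\|_\infty\le e^{(\lambda+\sigma^2)t}\|\rho_0\|_\infty$. If $|u|\le U$ on $[0,t]$, then $\rho_t\ge ce^{-\vartheta t}$ on $[-U,U]$, where $c,\vartheta>0$ depend only on $\lambda,\sigma,U,\rho_0$.*

An oscillation of $u$ removes the exponential loss.

**Lemma 3.2.** *Let $Y$ be as in Lemma 3.1. Suppose that $|u|\le R$ and $\mathbb EY^2\le R^2$ on $[t-T,t]$. Suppose also that, for some $\delta,\tau>0$ and both signs, there is an interval $[t_\pm,t_\pm+\tau]\subset[t-T,t]$ such that*

$$\pm\mathbb EY_{t_\pm}\ge\delta,\qquad\pm u\le0\ \text{ on }[t_\pm,t_\pm+\tau].$$

*Then $\rho_t\ge p$ on $[-R,R]$, where $p>0$ depends only on $\lambda,\sigma,R,T,\tau,\delta$.*

*Proof.* By Cauchy–Schwarz, $\mathbb P(Y_{t_+}\ge\delta/2)\ge\delta^2/(4R^2)$. By Chebyshev's inequality there is $\ell=\ell(R,\delta)\ge R+1$ with

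$$\mathbb P(\delta/2\le Y_{t_+}\le\ell)\ge\delta^2/(8R^2).$$

Start from a point of $[\delta/2,\ell]$ at time $t_+$. Stop on leaving $(\delta/4,\ell)$ or at time $t_++\tau$, whichever comes first. Until then $Y-u\ge\delta/4$. For a large constant $k$, Itô's formula therefore shows that the stopped process

$$\exp\big(k\,[Y_s-\ell(s-t_+)/\tau]\big)$$

is a submartingale. Its final value is at most $e^{k\ell}$ if $\ell$ is reached, and at most $e^{k\delta/4}$ otherwise. So $\ell$ is reached with probability at least $e^{-k\ell}(e^{k\delta/2}-e^{k\delta/4})$.

The strong Markov property and Lemma 2.1 now bound $\mathbb P(|Y_t-\ell|\le1)$ from below. The same argument applies at $-\ell$. Unimodality gives the bound on $[-R,R]$. ∎

We call a $k\times k$ matrix $L$ *rotating* if there is a plane $\Sigma\subset\mathbb R^k$ with the following properties:

- no coordinate vanishes identically on $\Sigma$;
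- $L$ leaves $\Sigma$ invariant and acts there as $\omega$ times a quarter turn, with $\omega>0$;
- $L$ leaves $\Sigma^\perp$ invariant, and $x\cdot Lx\le-|x|^2$ there.

Let $P$ be the orthogonal projection onto $\Sigma$. For a vector $y$ we write $z=Py$ and $z^\perp=y-z$. Define the cone $\mathcal C_\eta=\{y:|z^\perp|<\eta|z|\}$ and the time $T_L=4\pi/(\lambda\omega)$.

**Proposition 3.3.** *Let $L$ be rotating. There is $\eta_0=\eta_0(L)\in(0,1/8]$ with the following property. Let $0<\eta\le\eta_0$, $y_s\in\mathcal C_\eta$, and*

$$\dot y=\lambda(Ly+h),\qquad|h|\le\eta^2|y|\quad\text{on }[s,t].$$

*(i) Then $y\in\mathcal C_\eta$ on $[s,t]$.*

*(ii) Suppose also that $t-s\ge T_L$ and that $y$ is the mean of coordinates $Y^1,\dots,Y^k$ of (1.1), with $\mathbb E(Y^i_r)^2\le R^2|y_t|^2$ for $r\in[t-T_L,t]$. Then each $Y_t^i$ has density at least $p/|y_t|$ on $[-R|y_t|,R|y_t|]$, where $p=p(L,R,\lambda,\sigma)>0$.*

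*Proof.* In the closed cone we have $|y|\le2|z|$ and $\big|\frac d{dt}|z|\big|\le2\lambda\eta^2|z|$, so $z$ does not vanish. On the boundary of the cone,

$$\frac d{dt}\big(|z^\perp|-\eta|z|\big)\le\lambda(-\eta+4\eta^2)|z|<0.$$

This proves (i).

Equation (2.2) is invariant under scaling of $Y$ and $u$, so in (ii) we may assume $|y_t|=1$. We have $u=y+Ly+h$. By Duhamel's formula and (i), on $[t-T_L,t]$,

$$y_r^i=a\cos\varphi+O(\eta),\qquad u_r^i=a(\cos\varphi-\omega\sin\varphi)+O(\eta),\qquad\varphi=\lambda\omega r+\varphi_i.$$

Here $a$ is bounded below by a positive constant. That constant and the implied constants depend only on $L$.

On a short closed interval of angles just below $\pi/2$, we have $\cos\varphi>0>\cos\varphi-\omega\sin\varphi$. Half a period later the signs are reversed. The window contains two periods, so Lemma 3.2 applies when $\eta_0$ is small, after enlarging $R$ if necessary. ∎

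## 4 Counterexamples

### 4.1 Failure of consensus above the threshold

**Theorem 4.1.** *Let $\bar c_1>c_*(M,d)$. There are a game with real-analytic costs, satisfying (A1)–(A4) with this $\bar c_1$, and a Lebesgue-null set $\mathcal N\subset\mathbb R^{Md}$ with the following property. Let $\lambda,\sigma>0$ with $2\lambda>\sigma^2$, and let $X_0$ have independent nondegenerate Gaussian coordinates and mean outside $\mathcal N$. Then there are $v_0,\alpha_0>0$ such that*

$$V(t)\ge\mathbb E|X_t-\mu_t|^2\ge v_0\qquad\text{for all }t\ge0\text{ and }\alpha\ge\alpha_0.$$

*Proof.* **The game.** If $d=1$, then $M\ge3$. Let $\Sigma$ be spanned by $(\cos\frac{2\pi m}M)_m$ and $(\sin\frac{2\pi m}M)_m$. Its projection $P$ has diagonal entries $2/M$. Set $A_0=\frac M{M-2}(P-\frac2MI)$. Let $J$ be a quarter turn on $\Sigma$ and zero on $\Sigma^\perp$.

If $d\ge2$, take a plane $\Sigma_0\subset\mathbb R^d$ containing $(1,\dots,1)$. Let $P_0$ be its projection and $J_0$ its quarter turn, extended by zero. With $K_M=(\mathbf 1\mathbf 1^\top-I)/(M-1)$, set

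$$A_0=K_M\otimes P_0,\qquad J=K_M\otimes J_0,\qquad\Sigma=\mathbf 1\otimes\Sigma_0.$$

In both cases, $A_0$ is symmetric, equals the identity on $\Sigma$, and is nonpositive on $\Sigma^\perp$. The matrix $J$ is skew and is a quarter turn on $\Sigma$. Both matrices have zero diagonal $d\times d$ blocks, and the block rows of $A_0$ have operator norm $c_*$.

Fix $\omega\in(0,1)$ so small that the block rows of $A=(1+\epsilon)A_0+\omega J$ have norm at most $\bar c_1$ for all small $\epsilon>0$. With $\tanh$ applied to each coordinate, define

$$b(x)=\tanh(Ax),\qquad\mathcal E_m(x_m;x_{-m})=\frac{|x_m-b_m(x_{-m})|^2}{1+|x_m-b_m(x_{-m})|^2}.$$

Then (A2) and (2.1) hold. The matrix $L=A_0+\omega J-I$ is rotating, and $f(x)=Lx+\epsilon A_0x+O(|x|^3)$. Fix $\eta\le\eta_0(L)$ with $\eta^2<\omega$. Then fix $r>0$ such that, for all small $\epsilon$,

$$|f(x)-Lx|\le\tfrac12\eta^2|x|\qquad\text{for }|x|\le r.\tag{4.1}$$

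**A trapping region.** Consider the perturbed equation

$$\dot x=\lambda(f(x)+\mathbf e),\qquad|\mathbf e|\le\delta.\tag{4.2}$$

Put $\zeta=Ax$. Since $p\cdot Ap\le(1+\epsilon)|p|^2$ for all $p$,

$$\frac1\lambda\frac d{dt}\sum_i\log\cosh\zeta_i\le-\sum_i\tanh\zeta_i\,(\zeta_i-\tanh\zeta_i)+C(\epsilon+\delta).$$

The sum on the right is bounded away from zero outside each neighborhood of $\zeta=0$. We can therefore fix $\epsilon>0$ and $\delta_0\le r/4$ such that $|\zeta|\le r/4$ eventually, whenever $\delta\le\delta_0$. Since $\dot x=\lambda(-x+\tanh\zeta+\mathbf e)$, we then have $|x(t)|\le r$ for $t\ge t_0$, where $t_0$ depends only on $x(0)$ and $\lambda$.

In particular, every zero of $f$ lies in this ball. As $|Lx|\ge\omega|x|$, estimate (4.1) shows that $0$ is the unique NE. Thus (A1) holds.

The eigenvalues of $Df(0)$ are $\epsilon\pm i\omega$ on $\Sigma$, and have real part at most $-1$ on $\Sigma^\perp$. By the stable manifold theorem, the set $\mathcal N$ of points attracted to $0$ by the unperturbed flow is null.

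Let $x(0)=\mu_0\notin\mathcal N$. The unperturbed solution lies in $\mathcal C_\eta$ at some time $t_1\ge t_0$. Otherwise $|x|\le2|z^\perp|/\eta$ after $t_0$, and (4.1) would give $\frac d{dt}|z^\perp|\le-\lambda(1-\eta)|z^\perp|$, forcing $x\to0$.

In the cone, solutions of (4.2) satisfy

$$\frac d{dt}|z|\ge\lambda(\epsilon|z|-C|z|^3-\delta).$$

Choose $r_1>0$ smaller than the unperturbed value of $|z(t_1)|$, with $Cr_1^2\le\epsilon/2$. Then choose $\delta\le\min\{1,\delta_0,\epsilon r_1/4,\eta^2r_1/2\}$ so small that every solution of (4.2) from $\mu_0$ lies in $\mathcal C_\eta\cap\{|z|>r_1\}$ at time $t_1$. By the last inequality, (4.1) and Proposition 3.3(i), it remains there as long as $|\mathbf e|\le\delta$.

**The swarm.** The mean solves the equation in (4.2) with $\mathbf e=u-b(\mu)$. For large $\alpha$, Proposition 2.2 gives $|\mathbf e|<\delta$ on $[0,t_1+T_L]$.

Suppose $|\mathbf e|\le\delta$ on $[0,t]$, where $t\ge t_1+T_L$. Then the second moments are bounded and $r_1\le|\mu_t|\le r$. By Proposition 3.3(ii), each coordinate of $X_t$ has density at least $p>0$ on $[-2,2]$, with $p$ independent of $t$ and $\alpha$. By independence, the denominator in (2.4) is bounded below. So $|\mathbf e_t|<\delta$ for $\alpha\ge\alpha_0$, with $\alpha_0$ independent of $t$.

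By continuity, this bound holds for all time. The density bound, together with Lemma 3.1 on $[0,t_1+T_L]$, gives the lower bound on the variance. ∎

### 4.2 Loss of the equilibrium under arbitrarily weak coupling

Let $\psi(s)=|s|\wedge1$. A centered Gaussian swarm that minimizes $\psi$ has a solution with consensus point identically zero. The next lemma, proved in the Appendix, bounds the growth of perturbations at a rate independent of $\alpha$.

**Lemma 4.2.** *There is $C=C(\lambda,\sigma)$ with the following property. Let $Y$ solve (2.2) with $Y_0$ standard Gaussian. Suppose that $\alpha\ge C$, $0<C\delta e^{Ct}\le\alpha^{-3}$ and*

$$|u_r|\le\frac{\big|\mathbb E[Y_re^{-\alpha\psi(Y_r)}]\big|}{\mathbb E[e^{-\alpha\psi(Y_r)}]}+\delta\qquad\text{for }0\le r\le t.$$

*Then $|u_r|\le C\delta e^{Cr}$ on $[0,t]$.*

**Theorem 4.3.** *Let $M\ge4$, $d\ge2$ and $\bar c_1>0$, and let $\lambda,\sigma>0$ satisfy $2\lambda>\sigma^2$. There are a game with Hölder continuous costs, satisfying (A1)–(A4) with this $\bar c_1$, and a Gaussian initial law with identity covariance, such that the following hold.*

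*(i) For every $\varepsilon>0$ there are $T_\varepsilon,c_\varepsilon>0$ such that $V\le\varepsilon$ on $[T_\varepsilon,c_\varepsilon\alpha]$ for all large $\alpha$.*

*(ii) There are $c,K>0$ such that, for all large $\alpha$,*

$$V(t)\ge|\mu_t-x^*|^2\ge e^{c(t-K\alpha)}\qquad\text{for all }t\ge K\alpha.$$

*Proof.* We may decrease $\bar c_1$, so assume $\bar c_1\le c_*<1$. Part (i) then follows from Theorem 2.5 once the assumptions are verified.

**Step 1: The game.** For $m\le3$, denote the first two coordinates of $x_m$ by $(\xi_m,s_m)$. The $\xi_m$ will rotate and the $s_m$ will freeze. The first coordinate $\tau$ of $x_4$ serves as a clock. With indices modulo $3$, define

$$a_m=(\xi_{m-1}^2+\xi_{m+1}^2)^{1/2},\qquad\bar a_m=a_m\wedge1,$$

$$N_m(\xi)=-\bar a_m(\xi_{m-1}+\xi_{m+1}),\qquad\beta_m(\xi)=-2\xi_{m-1}+\epsilon N_m(\xi).$$

None of these depends on $\xi_m$. The matrix given by $(L\xi)_m=-2\xi_{m-1}-\xi_m$ is rotating, with $\Sigma=\{\sum\xi_m=0\}$ and $\omega=\sqrt3$.

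On $\Sigma$ we have $a_m^2\ge|\xi|^2/3$. In general, $N_m=\bar a_m(z_m-2z_m^\perp)$, where $z=P\xi$. We can therefore fix $\eta\le\eta_0(L)$ such that

$$a_m\ge\tfrac12|\xi|,\qquad z\cdot N(\xi)\ge\tfrac14|z|^2(|z|\wedge1)\qquad\text{on }\mathcal C_\eta.\tag{4.3}$$

Everywhere, $|N(\xi)|\le2|\xi|(|\xi|\wedge1)$. We set $\epsilon=\eta^2/4$, so that $|\beta_m|\le3a_m$.

Let $\chi_1=\chi_1(\tau)\in[0,1]$ be Lipschitz, equal to $0$ for $\tau\ge0.8$ and to $1$ for $\tau\le0.7$. Put $\chi_2=\chi_3=1$. Writing $r_\pm$ for the positive and negative parts of $r$, let

$$F_m(r)=\big(|r|+r_-^{1/3}+\chi_mr_+^{1/3}\big)\wedge1.$$

Each of the first three players has a decoy well $D_m$ and a true well $Q_m$:

$$D_m=F_m\Big(\frac{\xi_m-\beta_m}{1+a_m}\Big)+\psi(s_m)+g\bar a_m,\qquad Q_m=\big|(\xi_m,\ s_m-\bar c_1\bar a_m)\big|^\theta.$$

The costs are

$$\mathcal E_m=\min\{D_m,Q_m\}+\sum_{k=3}^d\psi(x_{m,k})\quad(m\le3),\qquad\mathcal E_m=H\sum_{k=1}^d\psi(x_{m,k})\quad(m\ge4).$$

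The constants $\theta\le1/2$, $g\le\sqrt{\bar c_1/8}$ and $H$ are positive and will be chosen independently of $\alpha$.

These costs are bounded and Hölder continuous. We claim that the best responses are

$$b_m=(0,\bar c_1\bar a_m,0,\dots,0)\quad(m\le3),\qquad b_m=0\quad(m\ge4).$$

If $a_m\ge1$, then $D_m\ge g$. If $a_m\le1$, we use

$$|(\xi_m,s_m-\bar c_1\bar a_m)|\le|\xi_m-\beta_m|+|s_m|+4a_m.$$

In both cases $D_m$ dominates a positive multiple of this distance truncated at $1$. This gives (2.1), the claim, and (A2). Two rounds of best responses lead from any point to $0$, so $0$ is the unique NE.

Let $X_0$ have identity covariance, with mean $1$ in the clock coordinate and mean $0$ elsewhere.

**Step 2: Estimates for the consensus points.** Below, $c,C>0$ depend only on $\lambda,\sigma,\bar c_1$. The required size of $\alpha$ may also depend on $\theta,g,H$.

The coordinates are independent, so additive terms in the cost that involve only a player's other coordinates cancel from the weighted means. In particular, the clock is a one-player system with cost $\psi$ and parameter $H\alpha$. By Proposition 2.2, its mean is within $1/20$ of $e^{-\lambda t}$ on $[0,c_0H\alpha]$, where $c_0=c_0(\lambda,\sigma)>0$. With $t_0=1/(2\lambda)$, this gives

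$$\chi_1=0\ \text{ on }[0,t_0/5],\qquad\chi_1=1\ \text{ on }[t_0,c_0H\alpha].\tag{4.4}$$

For $m\le3$, let $\Xi^m,S^m$ be the first two coordinates of $X^m$, and let $u_m^\xi,u_m^s$ be their consensus points. Put $y=\mathbb E\Xi\in\mathbb R^3$, $z=Py$ and $v_m=\operatorname{Var}S^m$. From now on $a_m$ and $\beta_m$ are evaluated at $y$. With $\mathbf e_m=u_m^\xi-\beta_m$,

$$\dot y=\lambda\big(Ly+\epsilon N(y)+\mathbf e\big).\tag{4.5}$$

Write $w_F=e^{-\alpha F_m}$, $w_\psi=e^{-\alpha\psi(S^m)}$ and $w_Q=e^{-\alpha Q_m}$ for the corresponding random weights. The actual weight exceeds $e^{-\alpha g\bar a_m}w_Fw_\psi$ by an amount between $0$ and $w_Q$. Set

$$\Delta_m=\frac{e^{\alpha g\bar a_m}\|w_Q\|_2}{\mathbb Ew_F\,\mathbb Ew_\psi}.$$

By independence and Cauchy–Schwarz, there is $\varrho\in[(1+\Delta_m)^{-1},1]$ such that, for every real $k$,

$$\Big|u_m^\xi-k-\varrho\,\frac{\mathbb E[(\Xi^m-k)w_F]}{\mathbb Ew_F}\Big|\le\Delta_m\|\Xi^m-k\|_2.\tag{4.6}$$

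The same holds with $u_m^s,S^m,w_\psi$ in place of $u_m^\xi,\Xi^m,w_F$.

In terms of the argument $r$ of $F_m$, we have $w_F\le\exp(-\alpha^{1/6})$ for $r\le-\alpha^{-5/2}$ and for $r\ge\alpha^{-1/2}$. If $\chi_m=1$, this also holds for $r\ge\alpha^{-5/2}$. Suppose that

$$\mathbb Ew_F\ge\alpha^{-C},\qquad\Delta_m\le\alpha^{-3},\qquad\|\Xi^m\|_2\le C(1+|y|).\tag{4.7}$$

Then (4.6) with $k=\beta_m$ gives

$$-C\alpha^{-5/2}\le\frac{\mathbf e_m}{1+|y|}\le\begin{cases}C\alpha^{-5/2}&\text{if }\chi_m=1,\\ C\alpha^{-1/2}&\text{in all cases.}\end{cases}\tag{4.8}$$

**Step 3: Starting the rotation.** Put $T_1=32\kappa^{-1}\log\alpha$. Let $t\le T_1$, and assume that on $[0,t)$

$$|u_m^\xi|\le1,\qquad|u_m^s|\le1,\qquad|y|\le\alpha^{-1}\log\alpha.\tag{4.9}$$

We derive strictly better bounds on $[0,t]$. By continuity, they then hold on all of $[0,T_1]$.

The second moments of $\Xi^m$ and $S^m$ are bounded. By Lemma 3.1, their densities are at most $Ce^{Ct}$ everywhere and at least $ce^{-Ct}$ on $[-1,1]$. Hence $\mathbb Ew_F\,\mathbb Ew_\psi\ge\alpha^{-C}$ and

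$$\|w_Q\|_2^2\le\alpha^C\int_{\mathbb R}e^{-2\alpha|s|^\theta}\,ds.$$

Since $e^{\alpha g\bar a_m}\le\alpha$, we obtain $\Delta_m\le\alpha^{C-1/(2\theta)}$.

By (4.6) with $k=0$, Lemma 4.2 applies to $S^m$ with $\delta=C\alpha^{C-1/(2\theta)}$ when $\theta$ is small. Indeed, $e^{CT_1}$ is a fixed power of $\alpha$. We now fix $\theta$ so small that (4.7) holds and

$$|u_m^s|\le\alpha^{-20}.\tag{4.10}$$

Up to time $t_0$, the density of $r=(\Xi^1-\beta_1)/(1+a_1)$ is bounded above, and is bounded below on $[-1/4,1/4]$. For $r\ge0$, up to an error $e^{-\alpha}$, we have $w_F=e^{-\alpha r}j(r)$ with $j$ nonincreasing. Chebyshev's integral inequality gives

$$\int_0^\infty re^{-\alpha r}j(r)\,dr\le\frac1\alpha\int_0^\infty e^{-\alpha r}j(r)\,dr\le\frac2\alpha\int_0^{1/4}e^{-\alpha r}j(r)\,dr.$$

With (4.6) and (4.8), this shows that $|\mathbf e|\le C/\alpha$, and hence $|y|\le C/\alpha$, up to time $t_0$.

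When $\chi_1=0$, we have $\mathbb E[rw_F]\ge c\alpha^{-2}-C\alpha^{-6}$ and $\mathbb Ew_F\le C/\alpha$. Thus $\mathbf e_1\ge c/\alpha$ up to time $t_0/5$. By (4.5) and (4.8),

$$z_{t_0}=\lambda\int_0^{t_0}\mathbf e_1(s)\,e^{\lambda L(t_0-s)}P(1,0,0)^\top ds+O(\alpha^{-2}).$$

The rotation angle in this integral is at most $\sqrt3/2<\pi/3$, and $\mathbf e_1\ge-C\alpha^{-5/2}$ throughout. It follows that $|z_{t_0}|\ge c/\alpha$.

After $t_0$, (4.4) and (4.8) give $|\mathbf e|\le C\alpha^{-5/2}$. Therefore

$$y_t=e^{\lambda L(t-t_0)}y_{t_0}+O(\alpha^{-2}\log^3\alpha).$$

Together with (4.10), this improves all the bounds in (4.9). We conclude that

$$\begin{aligned}&|y|+|u^\xi|\le C/\alpha&&\text{on }[0,T_1],\\ &y\in\mathcal C_\eta,\quad|z|\ge c/\alpha,\quad|\mathbf e|\le C\alpha^{-5/2}&&\text{on }[T_1/2,T_1].\end{aligned}\tag{4.11}$$

Moreover, (2.3) and (4.10) give $|\mathbb ES^m_{T_1}|\le\alpha^{-20}$ and $v_m(T_1)\le2\alpha^{-32}$.

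**Step 4: Freezing and escape.** Let $t\ge T_1$, and assume that on $[T_1,t)$

$$|\mathbf e|\le\alpha^{-1/4}|y|(|y|\wedge1),\qquad\sigma^2(u_m^s-\mathbb ES^m)^2\le\kappa v_m/2.\tag{4.12}$$

We show that both inequalities hold strictly at time $t$.

By (4.11), the first also holds on $[T_1/2,T_1]$. Thus $|\epsilon N(y)+\mathbf e|\le\eta^2|y|$ from time $T_1/2$ on, and Proposition 3.3(i) keeps $y$ in $\mathcal C_\eta$. By (4.3) and (4.5),

$$c|z|(|z|\wedge1)\le\frac d{dt}|z|\le C|z|(|z|\wedge1).$$

Recall that $c/\alpha\le|z_{T_1}|\le C/\alpha$. The lower differential inequality gives a constant $K$, independent of $g$ and $H$, such that

$$|z_t|\ge e^{c(t-K\alpha)}\qquad\text{if }t\ge K\alpha.\tag{4.13}$$

The upper one gives $|z_t|\le C/\alpha$ if $t\le c\alpha$. Since $\bar a_m\le1$, in every case

$$c\le\alpha\bar a_m\le Ct.$$

We now fix $H=K/c_0$, and we fix $g$ so small that $\alpha g\bar a_m\le\kappa t/4$.

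The second inequality in (4.12), together with (2.3), gives $\dot v_m\le-\kappa v_m/2$ and $|\frac d{dt}\mathbb ES^m|\le C\sqrt{v_m}$. Hence

$$v_m(t)\le2\alpha^{-32}e^{-\kappa(t-T_1)/2}=2\alpha^{-16}e^{-\kappa t/2},\qquad|\mathbb ES_t^m|\le C\alpha^{-16}.\tag{4.14}$$

In particular, $\mathbb Ew_\psi\ge1/2$.

For the rotating coordinates, (4.11) and the monotonicity of $|z|$ give $|u^\xi|\le C|y_t|$ on all of $[0,t]$. By (2.3), for some constant $R\ge4$,

$$\mathbb E(\Xi_r^m)^2\le e^{-\kappa r}+C|y_t|^2\le R^2|y_t|^2\qquad\text{for }T_1/2\le r\le t.$$

Proposition 3.3(ii) shows that $\Xi_t^m$ has density at least $c/|y_t|$ on $[-4|y_t|,4|y_t|]$. This interval contains the window $|\xi-\beta_m|\le\alpha^{-3}(1+a_m)$, on which $w_F\ge e^{-2}$. Using (4.3), we get $\mathbb Ew_F\ge c\alpha^{-3}$.

It remains to control the true well. On the event $S^m\le\bar c_1\bar a_m/2$, we have $Q_m\ge(\bar c_1\bar a_m/2)^{1/2}$. By Chebyshev's inequality and (4.14), the complementary event has probability at most $C\alpha^2v_m$. Also $g\bar a_m\le\frac12(\bar c_1\bar a_m/2)^{1/2}$. Therefore

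$$\Delta_m\le C\alpha^3\Big(e^{-\frac\alpha2(\bar c_1\bar a_m/2)^{1/2}}+\alpha e^{\kappa t/4}\sqrt{v_m}\Big)\le C\alpha^3\big(e^{-c\sqrt\alpha}+\alpha^{-7}\big)\le\alpha^{-3}.$$

So (4.7) and (4.8) hold at time $t$, with constants independent of $t$.

If $|y_t|\ge1$, then $|\mathbf e|\le C\alpha^{-1/2}|y_t|$. If $|y_t|<1$, then $t<K\alpha$ by (4.13), so $\chi_1=1$ by (4.4). In that case

$$|\mathbf e|\le C\alpha^{-5/2}\le C\alpha^{-1/2}|y_t|^2.$$

Either way, the first inequality in (4.12) is strict.

The function $e^{-\alpha\psi}$ is $\alpha$-Lipschitz, so $|\operatorname{Cov}(S^m,w_\psi)|\le\alpha v_m$. By (4.6) with $k=\mathbb ES^m$,

$$|u_m^s-\mathbb ES^m|\le2\alpha v_m+\Delta_m\sqrt{v_m}\le2\alpha^{-3}\sqrt{v_m}.$$

As $v_m>0$ by (2.3), the second inequality in (4.12) is strict as well.

By continuity, (4.12) holds for all $t\ge T_1$. So does (4.13), which proves (ii). ∎

## 5 Conclusion

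Under the assumptions of [4], the mean-field algorithm reaches any prescribed accuracy in every game exactly when $\bar c_1\le c_*(M,d)$, and it then keeps that accuracy for a time of order $\alpha$. For $M\ge4$ and $d\ge2$, no positive bound on the coupling guarantees a longer order of time. In that range, convergence always holds when $t\to\infty$ and $t/\alpha\to0$, and it can fail when $t/\alpha$ is a large constant.

These results concern the mean-field dynamics with anisotropic noise. The example of Theorem 4.3 uses a small Hölder exponent and an initial law centered in the rotating and freezing coordinates. We do not know whether the equilibrium can also be lost for smooth costs, for scalar strategies, or with isotropic noise.

## Appendix

*Existence of solutions.* Fix $\alpha$. For a continuous path $u$, solve the linear equations (2.2), and let $\mathcal Tu$ be the resulting path of consensus points. Boundedness of the costs and (2.3) give

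$$|\mathcal Tu(t)|^2\le C\Big(1+\int_0^t|u_s|^2\,ds\Big).$$

So $\mathcal T$ preserves the closed convex set $\{|u_t|^2\le Ce^{Ct}\text{ for all }t\}$ in $C([0,\infty);\mathbb R^{Md})$.

On this set, and on each bounded time interval, the laws have bounded second moments and are uniformly $1/2$-Hölder in the Wasserstein distance $W_1$. The consensus point is $W_1$-continuous, and hence uniformly continuous on the $W_1$-compact set of laws obeying a given second moment bound. Thus $\mathcal T$ is continuous with relatively compact image. The Schauder–Tychonoff theorem gives a solution. The same continuity shows that $u$ is continuous for every solution. ∎

*Proof of Lemma 2.1.* Let $h(x)=(1-x^2/r^2)_+$ and $\varphi=h^3\in C^2$. Where $0<h\le1/2$, we have $\varphi''\ge9h/r^2$ and $(\varphi')^2\le36h^4/r^2$. There, for every real $w$,

$$\frac{\sigma^2}2w^2\varphi''-\lambda w\varphi'\ge-\frac{\lambda^2(\varphi')^2}{2\sigma^2\varphi''}\ge-\frac{2\lambda^2}{\sigma^2}\varphi.$$

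Where $h\ge1/2$, we have $\varphi\ge1/8$, so the left side is at least $-C\varphi$ for $|w|\le2U+1$. Apply Itô's formula and Gronwall's inequality to $\prod_i\varphi(Y_t^i-z_i)$. ∎

In the remaining proofs we write the solution of (2.2) as

$$Y_t=\Phi_tY_0+Z_t,\qquad\Phi_t=e^{\sigma B_t-(\lambda+\sigma^2/2)t},$$

where $Z$ solves (2.2) with $Z_0=0$.

*Proof of Lemma 3.1.* We have

$$\rho_t(x)=\mathbb E\big[\Phi_t^{-1}\rho_0((x-Z_t)/\Phi_t)\big].$$

This gives continuity and the upper bound.

Suppose first that $u$ is constant and that $\rho_0$ is any bounded continuous unimodal density. After a translation and a reflection, $u=0$ and $\rho_0$ has a mode in $[0,\infty)$. Then $Z=0$, and $\rho_t$ is nondecreasing on $(-\infty,0]$.

The function $s\mapsto\rho_t(e^s)$ is a multiple of the convolution of $\rho_0(e^s)$ with a Gaussian density. By Ibragimov's theorem [11], convolution with a log-concave density preserves unimodality of densities. Applying it to truncations of $\rho_0(e^s)$ and passing to the limit shows that $\rho_t$ is unimodal on $(0,\infty)$. By continuity at $0$, it is unimodal on $\mathbb R$.

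Iteration covers step functions $u$. For continuous $u$, uniform approximation by step functions gives convergence of $Z_t$ in $L^2$, and hence pointwise convergence of the densities. Pointwise limits preserve unimodality.

Finally, apply Lemma 2.1 with $r=1$ at $z=\pm(U+1)$. Unimodality then gives the lower bound on $[-U,U]$. ∎

*Proof of Lemma 4.2.* Put $w=e^{-\alpha\psi}$ and $G(\phi,z)=\mathbb Ew(\phi Y_0+z)$. The function $G$ is even in $z$ and nonincreasing in $|z|$. Gaussian integration by parts gives

$$\mathbb E[Y_rw(Y_r)\mid B]=Z_rG(\Phi_r,Z_r)+\Phi_r^2\,\partial_zG(\Phi_r,Z_r).$$

The left side has the sign of $Z_r$, since $w$ is even and positive. The last term has the opposite sign. Hence

$$\big|\mathbb E[Y_rw(Y_r)\mid B]\big|\le|Z_r|\,h(B_r),\qquad h(B_r):=G(\Phi_r,0).$$

The function $G(\phi,0)$ is nonincreasing in $\phi$, and $\phi\,G(\phi,0)$ is nondecreasing. So $\log h$ is $\sigma$-Lipschitz. Also $\mathbb Eh\ge\frac12G(1,0)\ge c/\alpha$, because $\mathbb P(\Phi_r\le1)\ge1/2$.

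As long as $\|Z_r\|_2\le\alpha^{-3}$, we have

$$\mathbb Ew(Y_r)\ge\mathbb Eh-\alpha\|Z_r\|_2\ge\tfrac12\mathbb Eh.$$

It follows that $|u_r|\le2\tilde{\mathbb E}|Z_r|+\delta$, where $d\tilde{\mathbb P}=h(B_r)\,d\mathbb P/\mathbb Eh$.

By Girsanov's theorem, under $\tilde{\mathbb P}$ the process $B$ on $[0,r]$ is a Brownian motion plus the drift $\partial_x\log h_s(B_s)$, where $h_s(x)=\mathbb Eh(x+B_{r-s})$. This drift is bounded by $\sigma$. Itô's formula and Gronwall's inequality therefore give

$$\mathbb EZ_r^2+\tilde{\mathbb E}Z_r^2\le C\int_0^re^{C(r-s)}u_s^2\,ds,$$

with $C$ depending only on $\lambda$ and $\sigma$. A second application of Gronwall's inequality bounds both $|u_r|$ and $2\|Z_r\|_2$ by $C\delta e^{Cr}$, after enlarging $C$. By the hypothesis on $\delta$ and continuity, the condition $\|Z_r\|_2\le\alpha^{-3}$ holds on all of $[0,t]$. ∎
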